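# A short self-contained proof that semidefinite programming finds Positivstellensatz refutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrilo showed that, for a finite system of real polynomial equations, inequations and inequalities, infeasibility certificates of bounded degree can be sought by semidefinite programming, and that the search succeeds at large degree whenever the system has no real solution. His argument quotes the Positivstellensatz. We prove the whole theorem, the Positivstellensatz included, from elementary algebra and one-variable calculus. The central step is an induction on the degree of a simple extension of ordered fields, which follows signs on a single interval. No real closure, root-counting theorem, quantifier elimination or model theory is used. The proof uses Zorn's lemma and gives no estimate of the degree required.

**Key words.** Positivstellensatz – semidefinite programming – sums of squares – ordered fields – Artin–Lang theorem.

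## 1. Introduction

To show that a system of polynomial constraints has a real solution, one can exhibit a point. To show that it has none, one can exhibit a polynomial identity that would be absurd at any solution. The main theorem of [Par03], Theorem 5.1 there, says that such identities can be computed by semidefinite programming (SDP), and that the method refutes every infeasible system once the degree is high enough. No compactness or regularity is assumed.

The reduction to SDP is linear algebra. The difficulty lies in the existence of the identity, which is the Positivstellensatz of Krivine and Stengle [Kri64, Ste74]. For this, [Par03] refers to [BCR98], where it rests on the theory of real closed fields and the Tarski–Seidenberg principle. Since Parrilo's theorem in turn implies the Positivstellensatz, this is the part that a simpler proof has to simplify.

Our proof begins in the usual way: a system with no certificate has a solution in some ordered field containing $\mathbb R$. The simplification is in the passage from that solution to a real one. We treat one coordinate $a$ at a time, and enclose it between the two nearest roots of finitely many polynomials and their derivatives. These two neighbors have smaller degree than $a$, so by induction they can be replaced by real numbers. Calculus then supplies a replacement for $a$ between them. The theorems and the auxiliary lemmas are classical. Our contribution is this form of the induction, which makes the usual machinery unnecessary.

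Section 2 defines refutations and recalls the Gram matrix description of sums of squares. Section 3 proves three short lemmas on ordered fields. The induction is carried out in Section 4, where the Positivstellensatz is deduced. The main result (Theorem 5.1) follows in Section 5, which ends with a comparison with earlier proofs.

### 1.1. Notation

Rings are commutative with identity. We write $\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, and $y$ is always a single indeterminate. An *ordered extension* of an ordered field $F$ is an ordered field that contains $F$ and induces its order. The *sign* of an element is $-1$, $0$ or $1$. For a real symmetric matrix, $X\succeq0$ means that $X$ is positive semidefinite. Empty sums are $0$ and empty products are $1$.

## 2. Refutations and sums of squares

### 2.1. Infeasibility certificates

Fix finite, possibly empty, families $(f_j)$, $(g_k)$, $(h_\ell)$ in $\mathbb R[x]$, and consider the system

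$$
f_j(x)\ge0,\qquad g_k(x)\ne0,\qquad h_\ell(x)=0\qquad\text{for all }j,k,\ell. \tag{2.1}
$$

Put $G=\prod_k g_k$, and put $f_J=\prod_{j\in J}f_j$ for each set $J$ of indices $j$.

**Definition 2.1.** A *refutation* of (2.1) is an identity

$$
g^2+\sum_J\sigma_Jf_J+\sum_\ell\tau_\ell h_\ell=0,\qquad g=\prod_k g_k^{e_k}, \tag{2.2}
$$

where the $e_k$ are nonnegative integers, the $\sigma_J$ are sums of squares in $\mathbb R[x]$, and $\tau_\ell\in\mathbb R[x]$. The $\sigma_J$ and $\tau_\ell$ are its *multipliers*. It has *level at most $d$* if all $e_k\le d$ and all multipliers have degree at most $2d$.

These are the certificates of [Par03]. At a real solution of (2.1) the left side of (2.2) would be positive, so a refutation proves that there is no such solution.

### 2.2. Gram matrices

Let $z_d$ be the column vector of the $\binom{n+d}{d}$ monomials of degree at most $d$. The following observation [Sho87, CLR95, Par03] connects sums of squares with SDP.

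**Lemma 2.2.** *The sums of squares of degree at most $2d$ in $\mathbb R[x]$ are exactly the polynomials $z_d^TXz_d$ with $X\succeq0$.*

*Proof.* In a sum $\sum u_i^2$ the homogeneous parts of highest degree cannot cancel. If the sum has degree at most $2d$, we can therefore write $u_i=v_i^Tz_d$ with real vectors $v_i$, and take $X=\sum v_iv_i^T$. Conversely, every $X\succeq0$ has the form $\sum v_iv_i^T$, and then $z_d^TXz_d=\sum(v_i^Tz_d)^2$. ∎

## 3. Ordered fields

### 3.1. From cones to orderings

A *cone* in a ring is a subset that contains all squares and is closed under addition and multiplication. Our first lemma and its proof are standard; see [Lam84] or [BCR98, Chapter 4].

**Lemma 3.1.** *Let $T$ be a cone in a ring $A$, with $-1\notin T$. Then some homomorphism from $A$ to an ordered field is nonnegative on $T$.*

*Proof.* By Zorn's lemma we may assume that $T$ is maximal among cones not containing $-1$. Call $a\in A$ *positive* if $-a\notin T$. Then

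$$
a\text{ is positive}\iff at=1+u\ \text{ for some }t,u\in T.
$$

Indeed, the right side says that the cone $T-aT$ contains $-1$. By maximality this happens exactly when $T-aT\ne T$, that is, when $-a\notin T$.

Multiplying two such equations shows that a product of positive elements is positive. Since $-a^2$ is not positive, $a$ and $-a$ are never both positive, so $A=T\cup-T$. Hence the additive group $N=T\cap-T$ is an ideal. Its complement consists of the positive elements and their negatives, so $N$ is prime. The image of $T$ is the set of nonnegative elements of an ordering of the domain $A/N$, and this ordering extends to the field of fractions. ∎

If $A$ contains an ordered field $F$ whose nonnegative elements lie in $T$, the homomorphism makes its target an ordered extension of $F$.

### 3.2. Sign changes and roots

The next argument is the degree descent of Artin and Schreier [AS27], in its well-known version for sign changes; compare [Bou52] and [LPR20, Section 3].

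**Lemma 3.2.** *Let $K$ be an ordered field. If $s\in K[y]$ and $s(\alpha)s(\beta)<0$ for some $\alpha,\beta\in K$, then $s$ has a root in an ordered extension of $K$.*

*Proof.* Let $s$ be a counterexample of least degree. The polynomials $\sum\lambda_iu_i^2-sv$, with $0\le\lambda_i\in K$ and $u_i,v\in K[y]$, form a cone containing $\pm s$. It must contain $-1$, since otherwise the image of $y$ under the homomorphism of Lemma 3.1 would be a root of $s$. Thus

$$
1+\sum\lambda_iu_i^2=sv.
$$

After reducing the $u_i$ modulo $s$ and adjusting $v$, we have $\deg v<\deg s$. The left side is positive at every point of every ordered extension of $K$. So $v$ has no root in any such extension, and $v(\alpha)v(\beta)<0$. This makes $v$ a smaller counterexample. ∎

We need the intermediate value property only for the divisors of one polynomial at a time.

**Lemma 3.3.** *Let $E$ be an ordered field and $0\ne w\in E[y]$. There is an ordered extension $K$ of $E$ such that, for all $\alpha,\beta\in K$ and every divisor $s\in K[y]$ of $w$,*

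$$
s\text{ has no root in $K$ strictly between }\alpha\text{ and }\beta\quad\Longrightarrow\quad s(\alpha)s(\beta)\ge0. \tag{3.1}
$$

*Proof.* Choose an ordered extension $K$ in which $w$ has as many distinct roots as possible; their number is bounded by $\deg w$. Write $s=s_0\prod(y-r_i)$, where $r_i\in K$ and $s_0$ has no root in $K$. A root of $s_0$ in an ordered extension of $K$ would be an additional root of $w$, so $s_0(\alpha)s_0(\beta)\ge0$ by Lemma 3.2. By hypothesis, each product $(\alpha-r_i)(\beta-r_i)$ is nonnegative as well. ∎

## 4. Real solutions

### 4.1. Specialization

We now replace elements of an ordered field by real numbers, keeping their algebraic relations and finitely many signs.

**Definition 4.1.** An ordered extension $F$ of $\mathbb R$ is *specializable* if, for every finite set $S\subset F$, some $\mathbb R$-algebra homomorphism $\mathbb R[S]\to\mathbb R$ preserves the sign of each element of $S$.

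The field $\mathbb R$ is specializable. The following proposition is the main step of the paper.

**Proposition 4.2.** *If $F$ is specializable, then so is every ordered extension of the form $F(a)$.*

*Proof.* We use induction on $m=[F(a):F]$ in the well-ordered set $\{1<2<\dots<\infty\}$, for all $F$ at once. The case $m=1$ is trivial, so let $m>1$. Replacing $a$ by $1/a$ if necessary, assume $-1<a<1$. Let $p\in F[y]$ be the monic minimal polynomial of $a$ if $m<\infty$, and let $p=1$ if $m=\infty$.

Let $S\subset F(a)$ be finite. Write each nonzero element of $S$ as $u(a)/v(a)$, with nonzero $u,v\in F[y]$ of degree less than $m$. Let $Q$ be the finite set consisting of these $u$ and $v$, the polynomials $1\pm y$, and all nonzero first and higher derivatives of these polynomials and of $p$. Every member of $Q$ has degree less than $m$, so none vanishes at $a$.

*Step 1: the neighbors of $a$.* Apply Lemma 3.3 to $F(a)$ and $w=p\prod_{q\in Q}q$, obtaining $K$. Let $b$ be the largest root of $w$ in $K$ below $a$, and $c$ the smallest root above $a$. They exist because $w(\pm1)=0$. By (3.1),

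$$
q(a)q(b)\ge0\quad\text{and}\quad q(a)q(c)\ge0\qquad(q\in Q). \tag{4.1}
$$

We claim that also

$$
p(b)p(c)<0\qquad\text{if }m<\infty. \tag{4.2}
$$

The roots of $p$ are simple, since $p$ is irreducible over a field of characteristic zero. Hence $r=p/(y-a)$ has no root in $(b,c)$, and (3.1) gives

$$
p(b)p(c)=(b-a)(c-a)\,r(b)r(c)\le0.
$$

Suppose that $p(\beta)=0$ with $\beta\in\{b,c\}$. Writing $p=(y-a)(y-\beta)s$, we get

$$
0\ne p'(a)p'(\beta)=-(a-\beta)^2s(a)s(\beta).
$$

But $p'$ and $s$ divide $w$, so both $p'(a)p'(\beta)$ and $s(a)s(\beta)$ are nonnegative by (3.1). This contradiction proves (4.2).

*Step 2: specializing the neighbors.* Whether or not $m$ is finite, neither $b$ nor $c$ is a root of $p$, so each is a root of a member of $Q$. Thus $[F(b):F]<m$ and $[F(b,c):F(b)]<m$. By the induction hypothesis, applied twice, $F(b,c)$ is specializable.

Apply Definition 4.1 to the finite set consisting of $b$, $c$, $c-b$, the coefficients of the polynomials in $Q\cup\{p\}$, and their values at $b$ and $c$. Denote the resulting homomorphism by a star, and let it act on polynomials through their coefficients. Then $b^*<c^*$, and we claim that

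$$
q^*\text{ has the sign of }q(a)\text{ throughout the real interval }(b^*,c^*)\qquad(q\in Q). \tag{4.3}
$$

This is clear for constant $q$. Otherwise $q'\in Q$, and by induction on $\deg q$ the derivative $(q^*)'=(q')^*$ has a constant nonzero sign on the interval. So $q^*$ is strictly monotone on $[b^*,c^*]$. By (4.1), each of its two endpoint values is zero or has the sign of $q(a)$. Its interior values lie strictly between these two, which proves (4.3).

*Step 3: specializing $a$.* Choose $a^*\in(b^*,c^*)$, arbitrarily if $m=\infty$, and with $p^*(a^*)=0$ if $m<\infty$. The latter is possible by (4.2) and the intermediate value theorem in $\mathbb R$.

Let $B\subset F$ be the $\mathbb R$-algebra generated by the coefficients of the polynomials in $Q\cup\{p\}$. The rule

$$
u(a)\longmapsto u^*(a^*)\qquad(u\in B[y])
$$

defines an $\mathbb R$-algebra homomorphism $B[a]\to\mathbb R$. Indeed, suppose $u(a)=0$. If $m=\infty$ then $u=0$, and if $m<\infty$ then division by the monic polynomial $p$ shows that $u\in pB[y]$. In both cases $u^*(a^*)=0$.

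By (4.3), this homomorphism sends each $q(a)$, $q\in Q$, to a nonzero number of the same sign. It therefore extends to the ring obtained from $B[a]$ by inverting these elements. That ring contains $\mathbb R[S]$, and the extension preserves the signs of the quotients $u(a)/v(a)$ in $S$. ∎

*Example 4.3.* Let $F=\mathbb R(t)$, with $t$ positive and smaller than every positive real number. Let $a>0$ be transcendental over $F$, with $t<a^2<2t$, and take $S=\{a^2-t,\ 2t-a^2\}$. No element of $F$ satisfies these two inequalities, because a nonzero square has even order at $t=0$. So $a$ cannot simply be replaced by an element of $F$. The proof instead passes to the neighbors $b=\sqrt t$ and $c=\sqrt{2t}$, which lowers the degree from $\infty$ to $2$. At the next stage of the induction the neighbors lie in $F$.

### 4.2. The Positivstellensatz

**Theorem 4.4 ([Kri64, Ste74]).** *If (2.1) has no solution in $\mathbb R^n$, then it has a refutation.*

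*Proof.* Suppose there is no refutation. Then $G\ne0$, since otherwise $G^2=0$ would be one. In the ring $\mathbb R[x][1/G]$, consider the elements

$$
G^{-2e}\Big(\sum_J\sigma_Jf_J+\sum_\ell\tau_\ell h_\ell\Big),
$$

with $e\ge0$ an integer and with multipliers as in Definition 2.1. They form a cone, because even powers of $G$ and of the $f_j$ can be absorbed into the multipliers. This cone does not contain $-1$, since clearing the denominator would give a refutation.

Lemma 3.1 gives a homomorphism to an ordered extension of $\mathbb R$ that is nonnegative on every $f_j$ and $\pm h_\ell$. It is nonzero on every $g_k$, as these are units. So the images $a_1,\dots,a_n$ of the variables satisfy (2.1).

By Proposition 4.2, applied $n$ times, $\mathbb R(a_1,\dots,a_n)$ is specializable. Let $S$ consist of the $a_i$ and the values of all $f_j,g_k,h_\ell$ at $(a_1,\dots,a_n)$. The homomorphism of Definition 4.1 sends $(a_1,\dots,a_n)$ to a real solution of (2.1). ∎

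## 5. Computing refutations by SDP

For a product $g$ of powers of the $g_k$ and an integer $d\ge0$, let $\mathrm{SDP}(g,d)$ be the problem of finding matrices $X_J$ and polynomials $\tau_\ell$ such that

$$
g^2+\sum_J(z_d^TX_Jz_d)f_J+\sum_\ell\tau_\ell h_\ell=0,\qquad X_J\succeq0,\qquad\deg\tau_\ell\le2d. \tag{5.1}
$$

Put $\gamma=\sum_k\deg g_k$, counting the zero polynomial as having degree $0$. We can now prove Parrilo's theorem, with the semidefinite programs written out.

**Theorem 5.1 ([Par03, Theorem 5.1]).** *For every system (2.1), the following hold.*

1. *Each $\mathrm{SDP}(g,d)$ is a semidefinite feasibility problem. It is feasible if and only if there is a refutation with this $g$ and with multipliers of degree at most $2d$. Every feasible point yields such a refutation.*
2. *If there is a refutation of level at most $d$, then $\mathrm{SDP}(G^d,(1+\gamma)d)$ is feasible.*
3. *If (2.1) has no real solution, then $\mathrm{SDP}(G^d,(1+\gamma)d)$ is feasible for all sufficiently large $d$. If (2.1) has a real solution, then no $\mathrm{SDP}(g,d)$ is feasible.*

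Thus finitely many programs, one for each choice of exponents $e_k\le d$, decide whether a refutation of level at most $d$ exists. When one exists, a single larger program suffices to produce a refutation.

*Proof.* Comparing coefficients in (5.1) gives finitely many affine equations in the entries of the $X_J$ and the coefficients of the $\tau_\ell$. With the conditions $X_J\succeq0$, these form a semidefinite feasibility problem. The rest of part 1 follows from Lemma 2.2, with $\sigma_J=z_d^TX_Jz_d$. The individual squares are obtained by factoring $X_J$.

For part 2, multiply the refutation (2.2) by $u^2$, where $u=\prod_kg_k^{d-e_k}$. This replaces $g$ by $G^d$, keeps the $\sigma_J$ sums of squares, and raises the degrees of the multipliers by at most $2\gamma d$. Now apply part 1.

For part 3, a system without real solutions has a refutation by Theorem 4.4. That refutation has level at most $d$ for all large $d$, so part 2 applies. A system with a real solution has no refutation, so by part 1 none of the programs is feasible. ∎

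*Remark 5.2.* The programs in [Par03] fix $g$ in advance as an even power of $G$. This choice is covered by taking $d$ even, with any degree bound of at least $2(1+\gamma)d$ on the multipliers.

### 5.1. Discussion and related work

The semidefinite formulation is Parrilo's, and the reduction of the Positivstellensatz to a solution in an ordered field is the standard one. Proposition 4.2, iterated, is a form of the Artin–Lang homomorphism theorem [Art27, Lan53], and the idea of specializing while preserving finitely many signs is Artin's. Complete proofs differ mainly in how they establish this step. We know of three established routes.

*Root counting.* The arguments of Artin and Lang pass to a real closure and use Sturm's theorem to show that roots survive specialization. Signatures of trace forms can replace Sturm sequences; see [Kne72]. In either version, the theory of real closed fields and a root-counting theorem must be developed first. In our proof, the single inequality (4.2) guarantees the one root that is needed.

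*Model theory.* Robinson's approach [Rob56] uses the existence and uniqueness of real closures, together with a model-theoretic test. None of these enters here. The field of Lemma 3.3 takes the place of a real closure, and we never have to compare two choices of it.

*Quantifier elimination.* Tarski's theorem [Tar51] is the route taken in [BCR98], and hence in [Par03]; see also [Sch22]. Its most elementary proofs are those of Cohen [Coh69], Hörmander [Hör83] and Muchnik [MO02], and they are the closest predecessors of our argument. We take from them the induction on degree through the roots of the derivative. A related degree-by-degree treatment of ordered fields appears in [LR91]. The proof of (4.3) is the usual proof of Thom's lemma, and the computation that finishes (4.2) is the usual algebraic proof of Rolle's theorem; for both see [BCR98].

Those elimination procedures determine the signs of a family of polynomials along the whole line, for all values of the parameters. They must form remainders within the family, distinguish cases when leading coefficients vanish, and reconstruct how all the roots are interlaced. Proposition 4.2 avoids these tasks by starting from one given element $a$. The coefficients lie in a field, so there are no parameter cases. Only the interval around $a$ matters, so there is no sign table. The induction hypothesis concerns the entire field $F(b,c)$, so it supplies all the signs at the endpoints at once. The same argument handles algebraic and transcendental $a$.

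The elimination procedures do give more, namely algorithms, and they lead to constructive proofs of the Positivstellensatz [CLR01] and to explicit degree bounds [LPR20]. Our argument provides no such bound, and Theorem 5.1 does not require one.
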